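# Rescaled Shannon optimal priors on nondegenerate Sobolev experiments of smoothness s > 3d/2 converge weakly to a Gaussian process prior

Claude

*Autonomous unpublished manuscript*

## SUMMARY

In 1998, H.R. Scholl proved that Shannon optimal priors on regular finite dimensional iid experiments converge to Jeffreys' prior. We determine the corresponding limit for a class of iid experiments whose parameter is a function. The parameter ranges over a Sobolev ball of periodic, mean zero functions of $d$ variables with smoothness $s>3d/2$. We assume a smooth, stably identified likelihood with bounded scores, and a nondegeneracy condition which holds on balls of every radius for log-densities and for logistic regression. Then every sequence of Shannon optimal priors, suitably rescaled, converges weakly to the Gaussian process with covariance $((-\nabla^2)^s+\kappa)^{-1}$, where $\kappa$ is explicit. The capacity, which grows like a power of the sample size, is found up to a bounded term. For log-densities, Jeffreys' priors on the trigonometric subfamilies lead to a different Gaussian process.

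*Keywords*: Shannon optimal priors, reference prior, Jeffreys' prior, Gaussian process prior, nonparametric experiment, minimax risk, channel capacity

## 1. INTRODUCTION

Lindley (1956) measured the value of an experiment by the mutual information between parameter and data. Bernardo (1979) proposed to obtain noninformative priors by maximizing this quantity for many repetitions of the experiment, and argued that Jeffreys' prior results in regular cases. Clarke and Barron (1994) showed that Jeffreys' prior attains the maximum, the capacity, up to $o(1)$. Scholl (1998) proved that the exact maximizers converge to it.

These results concern finitely many parameters. When the parameter is a density or a regression function, the choice of prior matters much more, and Jeffreys' formula has no meaning. One then uses Gaussian process priors, as in Kimeldorf and Wahba (1970) and Leonard (1978), or approximating subfamilies, as in Ghosal, Ghosh and Ramamoorthi (1997). Shannon optimal priors, however, still exist on compact classes of functions. So one can ask which prior Bernardo's principle itself selects.

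Here is our answer in its simplest instance. Let the observations be drawn from the density $e^\theta/\int e^\theta$ on the $d$-dimensional torus, where $\theta$ has mean zero and Sobolev norm $\|\theta\|_s\le R$, with $s>3d/2$. For an explicit $\lambda$ of order $n^{d/(2s+d)}$, the law of $\sqrt\lambda\,\theta$ under any sequence of optimal priors converges to the centred Gaussian law with covariance

$$\Big((-\nabla^2)^s+\Big(1-\frac d{2s}\Big)\frac{R^2}2\Big)^{-1}.$$

Thus the principle selects a particular logistic Gaussian process prior. If one first takes Jeffreys' priors on trigonometric subfamilies and then lets the dimension grow, the factor $1-d/(2s)$ is lost.

For nonparametric iid experiments, Haussler and Opper (1997) and Yang and Barron (1999) obtain the order of the capacity from metric entropy. Mourtada (2023) determines it up to universal factors for Gaussian location families. For Gaussian observations and ellipsoidal constraints, Gaussian priors are least favorable to first order under several losses; see Pinsker (1980), Xu and Liang (2010) and Yano and Komaki (2017). First order optimality does not identify the limit of the exact maximizers, because a bounded change in the information rate can already change that limit. For the same reason we need more than asymptotic equivalence in the sense of Nussbaum (1996). We know of no earlier limit theorem for the rescaled optimal priors on these classes.

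We borrow the water-filling formula of Shannon (1949), Scholl's comparison of an experiment with its sub-experiments, and Lindeberg's replacement method, which Korada and Montanari (2011) applied to mutual information. For $s=d=1$, the functional $\Phi$ below appears in the formal calculations of Bialek, Callan and Strong (1996) for a given Gaussian prior.

Section 2 introduces the experiments. Section 3 treats the simpler case of Gaussian observations. Section 4 reduces iid experiments to that case, uniformly in the prior. Section 5 contains the main result and the comparison with Jeffreys' prior, and Section 6 discusses their scope.

## 2. INFORMATION THEORETIC PRELIMINARIES

Let $\mathbb T=\mathbb R^d/\mathbb Z^d$, and let $\|\cdot\|$ be the norm of $L^2(\mathbb T)$. Fix $s>d/2$ and $R>0$, and put $\gamma:=d/(2s)<1$. Let $e_1,e_2,\dots$ be the orthonormal sines and cosines with frequencies $j\in\mathbb Z^d\setminus\{0\}$, listed by increasing $|j|$, and let $a_k=|2\pi j|^{2s}$ be the corresponding eigenvalues of $(-\nabla^2)^s$. If $(2\pi)^dc_d$ is the volume of the unit ball, then

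$$\#\{k:a_k\le t\}=c_dt^\gamma+O(t^{\gamma(1-1/d)}),\qquad t\ge1. \tag{1}$$

With $\theta_k:=\int\theta e_k$ and $\|\theta\|_r^2:=\sum_k a_k^{r/s}\theta_k^2$, our parameter space is

$$\Theta:=\Big\{\theta:\int\theta=0,\ \|\theta\|_s\le R\Big\}.$$

For $r>d/2$, closed $\|\cdot\|_r$-balls of mean zero functions are compact in $C(\mathbb T)$. We give $\Theta$ the uniform topology. The symbol $\lesssim$ hides constants that do not depend on $n$, the parameter or the prior. We use Moser's inequality $\|F(\theta)\|_r\lesssim\|\theta\|_r$, valid for smooth $F$ and uniformly bounded $\theta$; see Taylor (2011), Chapter 13.

**Definition 1:** *Let $\nu$ be a probability measure on a Polish space $\mathcal Y$, and let $O$ be an open interval containing the ranges of all $\theta\in\Theta$. For a measurable $L:O\times\mathcal Y\to\mathbb R$ with $L(0,\cdot)=0$ put*

$$\Lambda(t):=\int e^{L(t,y)}\nu(dy),\qquad f_\theta(x,y):=\frac{e^{L(\theta(x),y)}}{\int_{\mathbb T}\Lambda(\theta)}.$$

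*The distributions $P_\theta$ with densities $f_\theta$ relative to $\mu:=dx\,\nu(dy)$ form a* **Sobolev experiment** *if the following hold.*

1. *$L$ is infinitely differentiable in $t$, and each derivative is bounded uniformly in $y$ on compact subsets of $O$.*
2. *The function $i(t):=\int(\partial_tL)^2e^{L}d\nu$ is positive, and $i(0)=1$.*
3. *$\|\theta-\theta'\|\lesssim\|f_\theta-f_{\theta'}\|_{L^2(\mu)}$ for $\theta,\theta'\in\Theta$.*

The normalization $i(0)=1$ can always be achieved by rescaling $\theta$ and $R$.

**Example 1:** *If $\mathcal Y$ is a point, $L=t$ gives the log-density experiment $f_\theta=e^\theta/\int e^\theta$. The choice $L=\log(1+t)$ gives $f_\theta=1+\theta$, provided $\max_\Theta\|\theta\|_\infty<1$. If $\nu$ is uniform on $\{\pm1\}$, then $L=ty-\log\cosh t$ gives logistic regression with uniform random design.*

We shall need the functions

$$w_\theta:=\frac{i(\theta)}{\int\Lambda(\theta)},\qquad \Phi(\theta):=\int_{\mathbb T}w_\theta^\gamma,\qquad \Psi(\theta):=\Big(1-\frac{\|\theta\|_s^2}{R^2}\Big)^\gamma\Phi(\theta).$$

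Since $\int\theta=0$, Taylor's formula gives

$$\Phi(\theta)=1-\frac{\gamma\kappa}{R^2}\|\theta\|^2+O(\|\theta\|_\infty^3),\qquad \kappa:=\frac{R^2}2\Big(\Lambda''(0)-i''(0)+(1-\gamma)\,i'(0)^2\Big). \tag{2}$$

Let $X_1,\dots,X_n$ be iid from $P_\theta$. The information rate of a prior $\varphi\in\mathrm{Prob}\,\Theta$ is the mutual information $\mathcal I_n(\varphi):=I(\theta;X_1,\dots,X_n)$. The densities are bounded above and below and depend continuously on $\theta$ in the supremum norm. Hence $\mathcal I_n$ is weakly continuous and attains its maximum $\mathcal C_n$, the capacity. The maximizers are the **Shannon optimal** priors.

Define the water level $T=T_n$ and the associated quantities by

$$\sum_k(T-a_k)_+=nR^2,\qquad \lambda:=\frac nT,\qquad N:=c_dT^\gamma,\qquad \mathcal C_n^0:=\frac12\sum_k\log_+\frac T{a_k}.$$

By (1),

$$\lambda R^2=\sum_k\Big(1-\frac{a_k}T\Big)_+\sim\frac N{1+\gamma},\qquad n\asymp N^{1+1/\gamma},\qquad \mathcal C_n^0\sim\frac N{2\gamma}. \tag{3}$$

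Write $\mathbb K$ for the Kullback Leibler distance and $H$ for the binary entropy. We use three standard facts. First, if $X$ has conditional law $P_\theta$ and marginal law $P_\varphi$, then for any $Q$ that makes the terms finite,

$$I(\theta;X)=\mathbb E\,\mathbb K(P_\theta,Q)-\mathbb K(P_\varphi,Q). \tag{4}$$

Second, a binary label carries at most its entropy. For $P=\alpha P_1+(1-\alpha)P_2$ and $\varphi=\alpha\varphi_1+(1-\alpha)\varphi_2$ this gives

$$\alpha\mathbb K(P_1,Q)\le\mathbb K(P,Q)+H(\alpha),\qquad \mathcal I_n(\varphi)\le\alpha\mathcal I_n(\varphi_1)+(1-\alpha)\mathcal C_n+H(\alpha). \tag{5}$$

Third, we have the entropy inequality

$$\mathbb E_P\,g\le\mathbb K(P,Q)+\log\mathbb E_Q\,e^g. \tag{6}$$

Throughout, $m=m_n$ is a cutoff with $m\to\infty$, $m\le\sqrt N$ and $a_m<a_{m+1}$. We split $\theta=\theta^-+\theta^+$ into its parts with $k\le m$ and $k>m$. In the coordinates $z_k:=\sqrt{\lambda a_k}\,\theta_k$, the parameter space is the ball $|z|^2\le\lambda R^2$ of $\ell^2$. The letters $\xi_k,\xi_k'$ denote independent standard normal variables, taken afresh in each construction.

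## 3. NEARLY OPTIMAL PRIORS ON GAUSSIAN EXPERIMENTS

Let $M$ be an injective positive trace class operator on $\ell^2$ with eigenvalues $1/t_k$. In the Gaussian shift experiment with information operator $M$ one observes, in an eigenbasis,

$$Y_k=z_k+\sqrt{t_k}\,\xi_k.$$

Let $I(\rho;M)$ be the information rate of a law $\rho$ with $\mathbb E|z|^2<\infty$. It increases with $M$, and $I(\rho;\alpha M)$ is concave in $\alpha$; see Guo, Shamai and Verdú (2005). Hence

$$I(\rho;M')\ge\alpha I(\rho;M)\qquad\text{if }M'\ge\alpha M,\ 0<\alpha\le1. \tag{7}$$

Put

$$p(t):=(1-t)_+,\qquad \ell(t):=\tfrac12\big(\log_+(1/t)-p(t)\big),\qquad W(M):=\sum_kp(t_k).$$

Note that $t\ell'(t)=-p(t)/2$. The input $\bigotimes\mathcal N(0,p(t_k))$ has output $Q_M:=\bigotimes\mathcal N(0,\max(1,t_k))$. Taking $Q=Q_M$ in (4) gives

$$I(\rho;M)=\sum_k\ell(t_k)+\tfrac12\mathbb E|z|^2-\Delta(\rho;M), \tag{8}$$

with the nonnegative **deficit**

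$$\Delta(\rho;M):=\mathbb K(\text{law of }Y,\,Q_M)+\tfrac12\sum_{t_k>1}(1-1/t_k)\,\mathbb Ez_k^2.$$

**Lemma 1:** *Let $z$ have law $\rho$, and let $\Delta=\Delta(\rho;M)$. The following hold with absolute constants.*

1. *Let $q(z)=\|\sum z_kg_k\|_{\mathbb B}$, where $\sum\xi_kg_k$ converges in the Banach space $\mathbb B$, and put $\bar q^2:=\mathbb E\|\sum\xi_kg_k\|_{\mathbb B}^2$. Then $\mathbb Eq(z)^2\lesssim(1+\Delta)\bar q^2$.*
2. *If $t_k\le2$ for all $k\in\mathcal J$, then $\mathbb E\big|\sum_{\mathcal J}(z_k^2-p(t_k))\big|\lesssim(1+\Delta)\sqrt{|\mathcal J|}$.*

**Proof:** For every orthogonal projection $P$ of finite rank, Jensen's inequality gives $\mathbb Eq(P\xi)^2\le\bar q^2$. In particular $q(z)\le\bar q|z|$. Only these properties are used, so $q$ may be given in any orthonormal basis.

Let $P$ project on the coordinates with $t_k\le2$. Then $\mathbb E|z-Pz|^2\le4\Delta$, and $\mathbb Eq(Pz)^2\le\mathbb Eq(PY)^2$. Under $Q_M$, the vector $PY$ is centred Gaussian with covariance at most $2P$. By Gaussian concentration, $\exp(q(PY)^2/C\bar q^2)$ has $Q_M$-mean at most $2$ for an absolute $C$. Now (6) proves the first claim.

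Under $Q_M$, the variable $|\mathcal J|^{-1/2}\sum_{\mathcal J}(Y_k^2-p(t_k)-t_k)$ is uniformly subexponential. By (6), its mean absolute value under the actual law is $O(1+\Delta)$. It differs from $|\mathcal J|^{-1/2}\sum_{\mathcal J}(z_k^2-p(t_k))$ by

$$|\mathcal J|^{-1/2}\sum_{\mathcal J}\big(2\sqrt{t_k}\,z_k\xi_k+t_k(\xi_k^2-1)\big),$$

whose second moment is $O(1+\Delta)$ by the first claim. ■

A Gaussian input is not carried by a ball. We next show that enforcing the constraint costs a bounded amount of information, and that small changes of the experiment do not increase this cost by more than $o(1)$. Call $M$ **admissible** if its eigenvalues can be labelled $1/t_k$, $k>m$, so that

$$|\log(t_kT/a_k)|\le N^{-1/2}\log^2N.$$

**Lemma 2:** *Fix $c\in(0,1/2)$ and $D_0<\infty$. Let $M'$ be admissible and $|E-W(M')|\le N^{1/2-c}$. As $n\to\infty$, the following hold uniformly.*

1. *There is a law $\rho'$ on $\{|z|^2\le E\}$ with $\frac12(E-\mathbb E|z|^2)+\Delta(\rho';M')=O(1)$.*
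2. *Suppose that $M$ is admissible and that $\rho$ satisfies $\Delta(\rho;M)\le D_0$ and $\mathbb E\big||z|^2-W(M)\big|\le N^{1/2-c}$. Then there is a law $\rho'$ on $\{|z|^2=E\}$ with $\Delta(\rho';M')\le\Delta(\rho;M)+o(1)$.*

**Proof:** We use eigenbases of $M$ and $M'$, with eigenvalues $1/t_k$ and $1/t'_k$. By (1), the set $\mathcal J_1:=\{k:1/4\le t_k'\le3/4\}$ has $\asymp N$ elements.

For the first claim, let $z\sim\bigotimes\mathcal N(0,p(t_k'))$. Then $|z|^2$ is a sum of $O(N)$ independent terms with bounded third moments. It has mean $W(M')$ and variance $\asymp N$. By the Berry–Esseen theorem there is a constant $C_1$ such that $\mathcal A:=\{E-C_1\le|z|^2\le E\}$ has probability at least $N^{-1/2}$.

Given $Y$, the $z_k$ are independent and normal, with variance at least $3/16$ on $\mathcal J_1$. The Kolmogorov–Rogozin inequality (Petrov (1995), Chapter 2) states that if $j$ of the terms of an independent sum give mass at most $1/2$ to every interval of some fixed length, then the sum gives mass $O(j^{-1/2})$ to intervals of bounded length. Thus $\mathbb P(\mathcal A\mid Y)\lesssim N^{-1/2}$. Let $\rho'$ be the law of $z$ given $\mathcal A$. Its output has the bounded density $\mathbb P(\mathcal A\mid Y)/\mathbb P(\mathcal A)$ relative to $Q_{M'}$, which proves the claim.

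For the second claim put $\eta:=N^{-1/(5d)}$, $2c':=\min(c,1/(10d))$ and $\mathcal J_0:=\{k:t_k\le1-\eta\}$. By (1), only $O(\eta N)$ indices have $|t_k-1|\le\eta$. The indices with $t_k>1+\eta$ contribute at most $4D_0/\eta$ to $\mathbb E|z|^2$. Lemma 1 therefore gives

$$\mathbb E\Big|\sum_{\mathcal J_0}(z_k^2-p(t_k))\Big|\lesssim N^{1/2-c}+\sqrt{\eta N}+\eta^{-1}\lesssim N^{1/2-2c'}. \tag{9}$$

Since $\eta^2\gg N^{-1/2}\log^2N$, on $\mathcal J_0$ we have $t_k'<1$ and $\sigma_k^2:=p(t_k')-(1-\eta)p(t_k)\in[0,2\eta]$. Define an input for $M'$ by

$$z_k':=\sqrt{1-\eta}\,z_k+\sigma_k\xi_k'\quad(k\in\mathcal J_0),\qquad z_k':=\sqrt{p(t_k')}\,\xi_k'\quad(k\notin\mathcal J_0).$$

On $\mathcal J_0$, its output is distributed as $\sqrt{1-\eta}\,Y_k+\sqrt\eta\,\xi_k'$, and this randomization preserves $\mathcal N(0,1)$. The other output coordinates are independent of these and have their $Q_{M'}$-law. Also $z_k'=0$ when $t_k'\ge1$. By data processing, the deficit of $z'$ is at most $\Delta(\rho;M)$.

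The added Gaussian variables contribute fluctuations of order $\sqrt{\eta N}$ to $|z'|^2$. So (9) yields $\mathbb E\big||z'|^2-E\big|\lesssim N^{1/2-2c'}$. By Markov's inequality and Lemma 1, the event

$$\big||z'|^2-E\big|\le N^{1/2-c'},\qquad \sum_{\mathcal J_1}z_k'^2\ge|\mathcal J_1|/8$$

has probability tending to one. Condition on it, and let $Q'$ be the resulting output. By (5), $\mathbb K(Q',Q_{M'})\le\Delta(\rho;M)+o(1)$.

Now multiply the coordinates in $\mathcal J_1$ by a common positive factor to obtain $z''$ with $|z''|^2=E$. The vector $u_k:=(z_k''-z_k')/\sqrt{t_k'}$ has length $O(N^{-c'})$. At the output $Y=z''+\sqrt{t'}\xi$, the likelihood ratio of $z''$ to $z'$ is $\exp(\langle u,\xi\rangle+|u|^2/2)$. Let $\mathcal B$ be the event that the component of $\xi$ in the direction of $u$ exceeds its upper $N^{-4}$-quantile; if $u=0$, use any direction in $\mathcal J_1$. Off $\mathcal B$, the ratio is at most $1+o(1)$.

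The output of $z''$ is therefore $(1-N^{-4})Q_1+N^{-4}Q_2$, with $Q_1\le(1+o(1))Q'$. By (5), $\mathbb K(Q_1,Q_{M'})\le\Delta(\rho;M)+o(1)$. By convexity of $\mathbb K$,

$$\mathbb K(Q_2,Q_{M'})\le\log N^4+\tfrac12\sum_{t_k'<1}\big(\log(1/t_k')+\mathbb E[Y_k^2\mid\mathcal B]\big)\lesssim N.$$

Using convexity once more, we see that the law of $z''$ has the required deficit. ■

The operators that will occur are the $M_v$, $v\in\Theta$, defined on the coordinates $k>m$ by

$$\langle z^+,M_vz^+\rangle:=n\int(\theta^+)^2w_v=T\int\Big(\sum_{k>m}z_ka_k^{-1/2}e_k\Big)^2w_v.$$

Let $t_k(v)$, $k>m$, be their reciprocal eigenvalues in increasing order. Then $t_k(0)=a_k/T$ and

$$M_v\le e^{C\|v-v'\|_\infty}M_{v'}. \tag{10}$$

Weyl's law states that, for continuous $w>0$, the quotient $\int\theta^2w/\|\theta\|_s^2$ has $c_dt^\gamma(\int w^\gamma+o(1))$ eigenvalues above $1/t$. See Shubin (2001), Section 15, for smooth $w$; the continuous case follows by monotonicity. Removing $m=o(N)$ dimensions changes the count by at most $m$. Thus $N^{-1}\#\{k:t_k(v)\le x\}$ tends to $x^\gamma\Phi(v)$, and it is bounded by $Cx^\gamma$. By (10) and compactness, the convergence is uniform in $v$. Integration gives, for fixed $\beta>0$,

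$$\frac1N\sum_k\ell(\beta t_k(v))\to\frac{\beta^{-\gamma}\Phi(v)}{2\gamma(1+\gamma)},\qquad \frac1N\sum_kp(\beta t_k(v))\to\frac{\beta^{-\gamma}\Phi(v)}{1+\gamma}. \tag{11}$$

Put $G(v):=\sum_k\ell(t_k(v))-\sum_k\ell(t_k(0))$. By (10), $|G(v)-G(v')|\lesssim N\|v-v'\|_\infty$. For $v$ of size $N^{-1/2}$ we need $G(v)$ up to $o(1)$, which (11) does not provide.

**Lemma 3:** *Let $d/2<r\le s$ and $\eta_n\to0$.*

1. *Uniformly over $v\in\Theta$ with $\|v\|_\infty\le\eta_n$,*
$$G(v)=-\tfrac12\kappa\lambda\|v\|^2+o(N\|v\|_r^2).$$
2. *If $v\in\Theta$ and $\|v\|_\infty\le N^{-1/2}\log N$, then $M_v$ is admissible for large $n$, and*
$$|W(M_v)-W(M_0)|\lesssim N^{1/2-1/(4d)}\log^2N.$$

**Proof:** Write $\log w_v=g+\bar g$, with $\int g=0$ and $\bar g$ constant. Then $\|g\|_r\lesssim\|v\|_r$, $\|g\|_\infty\lesssim\|v\|_\infty$ and $|\bar g|\lesssim\|v\|^2$. Let $\hat M$ and $\hat t_k=e^{\bar g}t_k(v)$ correspond to the weight $e^g$, and define

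$$\Omega(x):=\sum_k\log_+(x/\hat t_k)-\sum_k\log_+(x/t_k(0)),\qquad x>0.$$

We first show that $\Omega\ge0$. Let $\mathcal J=\{k>m:t_k(0)<x\}$. The product of the $|\mathcal J|$ largest eigenvalues of $\hat M$ is at least the principal minor

$$\prod_{k\in\mathcal J}t_k(0)^{-1}\cdot\det\Big(\int e_ke_le^g\Big)_{k,l\in\mathcal J}.$$

Choose an orthonormal basis $(u_k)$ of the span of these $e_k$ which diagonalizes the last matrix. By Jensen's inequality, its log-determinant is at least $\int g\sum u_k^2$. This is zero, because $\sum u_k^2=\sum_{\mathcal J}e_k^2$ is constant. Hence $\Omega(x)\ge0$.

Next we compute a transform of $\Omega$. Fix $\zeta>0$. Let $B$ be the Fourier multiplier with values $B(j)=\zeta/(\zeta+|2\pi j|^{2s}/T)$ at the frequencies belonging to $k>m$, and zero elsewhere. Its trace is $O(N)$. Since $\int_0^\infty\log_+(x/t)\,\zeta(\zeta+x)^{-2}dx=\log(1+\zeta/t)$, we obtain

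$$\begin{aligned}\int_0^\infty\frac{\zeta\,\Omega(x)}{(\zeta+x)^2}dx&=\log\det\big(1+B^{1/2}(e^g-1)B^{1/2}\big)\\&=\frac12\sum_{l\in\mathbb Z^d}|\hat g(l)|^2\sum_{j\in\mathbb Z^d}B(j)\big(1-B(j+l)\big)+O(N\|g\|_\infty^3).\end{aligned} \tag{12}$$

Here $\hat g$ denotes Fourier coefficients. We expanded the logarithm to second order, using that the perturbation has operator norm $O(\|g\|_\infty)$ and trace norm $O(N\|g\|_\infty)$. The inner sum divided by $N$ is bounded uniformly in $l$. For fixed $l$ it is a Riemann sum, and it tends to $\gamma\int_0^\infty\zeta x^\gamma(\zeta+x)^{-2}dx$.

To prove the first claim, take any sequence $v=v_n\ne0$ in the stated range and put $\tau=\|v\|_r$. By compactness we may assume that $g/\tau\to h$ uniformly. By (12), the positive measures $\Omega(x)dx/(N\tau^2)$ have transforms converging to those of $\frac12\gamma\|h\|^2x^\gamma dx$.

After multiplication by $(1+x)^{-2}$, these measures have bounded mass on the compact space $[0,\infty]$. The integrals of $(1+x)^2/(\zeta+x)^2$ determine any limit point, since expansion in $\zeta-1$ gives all moments of $(1+x)^{-1}$. Hence the measures converge weakly. As $\ell(t)=\frac12\int_0^1\log_+(x/t)dx$, it follows that

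$$\sum_k\ell(\hat t_k)-\sum_k\ell(t_k(0))=\frac12\int_0^1\Omega=\frac{N\gamma\|g\|^2}{4(1+\gamma)}+o(N\tau^2).$$

Because $t\ell'(t)=-p(t)/2$, replacing $\hat t_k$ by $e^{-\bar g}\hat t_k$ adds $(1+o(1))\bar gN/(2(1+\gamma))$. Finally,

$$\bar g+\tfrac12\gamma\|g\|^2=(\Phi(v)-1)/\gamma+O(\|v\|_\infty^3).$$

Now (2) and (3) give the first claim.

In the second claim, admissibility follows from (10). Positivity and (12) with $\zeta=1$ give $\int_0^2\Omega\lesssim\log^2N$. The function $x\Omega'(x)$ is a difference of counting functions, so (1) and (10) give $|\Omega'|\lesssim\sqrt N\log N+N^{1-1/d}$ on $[1,2]$. Averaging over $[1,1+N^{-1/2+1/(4d)}]$, we find $\Omega(1)\lesssim N^{1/2-1/(4d)}\log^2N$. The claim follows from

$$W(M_v)-W(M_0)=\Omega(1)-\int_0^1\Omega+O(N|\bar g|).\qquad ■$$

Lemma 3 suggests the main result. The data almost reveal $v=\theta^-$, so the experiment is nearly an orthogonal sum of sub-experiments indexed by $v$. By Theorem 4 of Scholl (1998), the components of an orthogonal sum are weighted by the exponentials of their capacities. If the deficits do not depend on $v$, then (8) makes these weights proportional to

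$$\exp\big(-\tfrac12\lambda\|v\|_s^2+G(v)\big)\approx\exp\big(-\tfrac12\lambda(\|v\|_s^2+\kappa\|v\|^2)\big).$$

The next two sections turn this heuristic into a proof.

## 4. REDUCTION TO GAUSSIAN EXPERIMENTS

Put $\varepsilon:=N^{-1/2}$, and write $[X]_2:=(\mathbb EX^2)^{1/2}$. We define an auxiliary experiment. First observe

$$V:=\theta^-+(\varepsilon n)^{-1/2}\sum_{k\le m}\xi_ke_k,$$

and let $\bar V$ be the $L^2$-projection of $V$ on $\Theta$. Then $\bar V$ lies in the span of $e_1,\dots,e_m$, and $\|\bar V-\theta^-\|\le\|V-\theta^-\|$. Therefore

$$\big[\|\bar V-\theta^-\|_\infty\big]_2\lesssim m/\sqrt{\varepsilon n}\le N/\sqrt n. \tag{13}$$

Given $(\theta,V)$, observe independent $Z_1,\dots,Z_n$. Each consists of a low part $\sqrt{1-\varepsilon}\,\theta^-$ and a high part $\sqrt{w_{\bar V}}\,\theta^+$, seen in independent standard white noises on $\mathbb T$. Thus each $Z_j$ is a Gaussian shift experiment with information form

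$$\tilde J(\delta):=(1-\varepsilon)\|\delta^-\|^2+\int(\delta^+)^2w_{\bar V}.$$

Let $\mathcal F$ consist of $V$ and the low parts. These observations of $\theta^-$ have total precision $n$, so they have a sufficient statistic of the form

$$U_k=z_k+\sqrt{a_k/T}\,\xi_k,\qquad k\le m.$$

If $\rho_{\mathcal F}$ is the conditional law of $z^+$ given $\mathcal F$, the chain rule gives

$$\tilde{\mathcal I}_n(\varphi):=I(\theta;V,Z_1,\dots,Z_n)=I(z^-;U)+\mathbb E\,I(\rho_{\mathcal F};M_{\bar V}). \tag{14}$$

**Theorem 1:** *Consider a Sobolev experiment, and let $d/2<r\le s$. For large $n$ and every prior $\varphi$,*

$$|\mathcal I_n(\varphi)-\tilde{\mathcal I}_n(\varphi)|\lesssim\frac{N^2}{\sqrt n}+\frac m{\sqrt N}+\big(m+\sqrt N\,m^{1-r/d}\big)\big[\|\theta\|_r\big]_2+N\big[\|\theta^+\|_\infty\big]_2.$$

**Proof:** Put $b_\theta:=\Lambda'(\theta)/\int\Lambda(\theta)$. The score and the Fisher information in the direction $\delta$ are

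$$S_\theta(\delta)=\delta(x)\,\partial_tL(\theta(x),y)-\int\delta b_\theta,\qquad J_\theta(\delta)=\int\delta^2w_\theta-\Big(\int\delta b_\theta\Big)^2.$$

Uniformly for $\theta,\theta+\delta\in\Theta$,

$$f_{\theta+\delta}/f_\theta-1=S_\theta(\delta)+O\big(\delta(x)^2+\|\delta\|^2\big). \tag{15}$$

Point 3 of Definition 1 gives $J_\theta(\delta)\gtrsim\|\delta\|^2$ for mean zero trigonometric polynomials $\delta$ when $\|\theta\|_s<R$. By continuity, this holds for all mean zero $\delta\in L^2$ and all $\theta\in\Theta$.

*Step 1: estimation.* We claim that each $\theta_k$ can be estimated with fourth moment error $O(n^{-2})$, uniformly in $k$ and $\theta$, from $V$ and at least $(n-1)/2$ observations of either kind. For the $Z_j$, a linear unbiased estimator suffices.

For the $X_j$, we use the theorem of Le Cam and Birgé; see Birgé (2006). If the Hellinger entropy of a family at radius $\epsilon_n$ is at most $n\epsilon_n^2$, where $n\epsilon_n^2\ge1$, then some estimator with values in the family has error exceeding $x\epsilon_n$ with probability at most $C\exp(-nx^2\epsilon_n^2/C)$ for $x\ge C$. Here the Hellinger distance is equivalent to $\|\theta-\theta'\|$, and the entropy of $\Theta$ is $O(\epsilon^{-2\gamma})$. So half of the observations yield $\tilde\theta\in\Theta$ with $\mathbb E\|\tilde\theta-\theta\|^8\lesssim(N/n)^4\lesssim n^{-2}$.

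Let $\chi$ be the mean zero function with $J_{\tilde\theta}(\chi,\delta)=\delta_k$ for all mean zero $\delta$, where we use the associated bilinear form. Then $\|\chi\|\lesssim1$, and the equation $w_{\tilde\theta}\chi=e_k+b_{\tilde\theta}\int\chi b_{\tilde\theta}+\text{const}$ shows that $\|\chi\|_\infty\lesssim1$. Add to $\tilde\theta_k$ the average of $S_{\tilde\theta}(\chi)$ over the other half of the observations. By (15), the conditional bias is $O(\|\tilde\theta-\theta\|^2)$. The summands are bounded, so the claim follows.

Let $\delta$ be $\theta$ minus its posterior mean, given data containing such a set of observations. By Jensen's inequality, $\mathbb E\delta_k^4\lesssim n^{-2}$. Also $\|\delta\|_s\le2R$. Minkowski's inequality, with the sums split at $k=N$ for the last two bounds, gives

$$\Big[\sum_k\alpha_k\delta_k^2\Big]_2\lesssim\frac1n\sum_k\alpha_k\quad(\alpha_k\ge0),\qquad \big[\|\delta\|^2\big]_2\lesssim\frac Nn,\qquad \big[\|\delta\|_\infty\big]_2\lesssim\frac N{\sqrt n}. \tag{16}$$

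*Step 2: replacement.* The estimator based on the $X_j$ does not use $V$. Hence (4) and (16) give $I(\theta;V\mid X_1,\dots,X_n)\lesssim\varepsilon m$, and we may add $V$ to the original data.

Put $\mathcal R_j:=(V,X_1,\dots,X_{j-1},Z_{j+1},\dots,Z_n)$. By the chain rule,

$$I(\theta;V,X_1,\dots,X_n)-\tilde{\mathcal I}_n(\varphi)=\sum_{j=1}^n\big(I(\theta;X_j\mid\mathcal R_j)-I(\theta;Z_j\mid\mathcal R_j)\big).$$

Fix $j$, and let $\bar\theta=\mathbb E[\theta\mid\mathcal R_j]\in\Theta$ and $\delta=\theta-\bar\theta$. Apply (4) conditionally, with $Q=P_{\bar\theta}$. By (15),

$$\mathbb K(P_\theta,P_{\bar\theta})=\tfrac12J_\theta(\delta)+O(\|\delta\|_\infty\|\delta\|^2).$$

The subtracted term in (4) is at most the $\chi^2$-distance of the mixture from $P_{\bar\theta}$. Its expectation is $O(\mathbb E\int\delta^4)$, because the linear term in (15) has conditional mean zero.

For $Z_j$, the corresponding Kullback Leibler distance is $\frac12\tilde J(\delta)$. The expected $\chi^2$-distance is $\mathbb E\exp\tilde J(\delta,\delta')-1=O(\mathbb E\|\delta\|^4)$, where $\delta'$ is a conditionally independent copy of $\delta$. By (16), the $j$th summand is therefore

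$$\tfrac12\mathbb E\big(J_\theta(\delta)-\tilde J(\delta)\big)+O(N^2n^{-3/2}).$$

*Step 3: comparison of the forms.* We have

$$J_\theta(\delta)-\tilde J(\delta)=\varepsilon\|\delta^-\|^2+\int\big((\delta^-)^2+2\delta^-\delta^+\big)(w_\theta-1)+\int(\delta^+)^2(w_\theta-w_{\bar V})-\Big(\int\delta b_\theta\Big)^2.$$

Let $\delta^0$ be the part of $\delta^+$ whose frequencies are at most twice as long as that of $e_m$. It involves $O(m)$ coordinates. The product $\delta^-(\delta^+-\delta^0)$ lies in the closed span of the $e_k$ with $k>m$. It therefore pairs only with the corresponding part $w_\theta^+$ of $w_\theta$, and Moser's inequality gives $\|w_\theta^+\|_\infty\lesssim m^{1/2-r/d}\|\theta\|_r$. Consequently

$$\begin{aligned}|J_\theta(\delta)-\tilde J(\delta)|\lesssim{}&\varepsilon\|\delta^-\|^2+\|\theta\|_r\|\delta^-+\delta^0\|^2+m^{1/2-r/d}\|\theta\|_r\|\delta^-\|\,\|\delta\|\\&+\|\theta-\bar V\|_\infty\|\delta\|^2+\|\theta\|_r^2\sum_ka_k^{-r/s}\delta_k^2.\end{aligned}$$

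Here $\sum a_k^{-r/s}<\infty$ and $\|\theta\|_r\le R$. Take expectations, apply the Cauchy–Schwarz inequality with (13) and (16), and sum over $j$. ■

This locates the optimal priors before rescaling.

**Theorem 2:** *For every Sobolev experiment with $s>d/2$,*

$$\mathcal C_n\sim\frac N{2\gamma}\max_\Theta\Psi^{1/(1+\gamma)}.$$

*If $\mathcal I_n(\varphi_n)/\mathcal C_n\to1$, every weak limit point of $(\varphi_n)$ is carried by the maximizers of $\Psi$.*

**Proof:** Choose $m\le\log n$. Since $\|\theta^+\|_\infty\to0$ uniformly on $\Theta$, the error in Theorem 1 is $o(N)$. Also $I(z^-;U)\lesssim m\log n=o(N)$.

Put $\alpha:=\mathbb E[\|\theta^+\|_s^2\mid\mathcal F]/R^2$. Apply (8) to the input $\sqrt\beta z^+$ and the operator $M_{\bar V}/\beta$. By (3) and (11),

$$\frac1NI(\rho_{\mathcal F};M_{\bar V})\le\frac{\beta^{-\gamma}\Phi(\bar V)}{2\gamma(1+\gamma)}+\frac{\beta\alpha}{2(1+\gamma)}+o(1).$$

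The infimum of the main term over $\beta$ is $(\alpha^\gamma\Phi(\bar V))^{1/(1+\gamma)}/(2\gamma)$. On the compact range of $(\alpha,\Phi)$, it is uniformly approximated by minima over finitely many $\beta$. Further, $\alpha\le1-\mathbb E[\|\theta^-\|_s^2\mid\mathcal F]/R^2$ and $\mathbb E\|\theta^--\bar V\|_s^2\le a_mm/(\varepsilon n)\to0$. Thus, uniformly in $\varphi$,

$$\mathcal I_n(\varphi)\le\frac N{2\gamma}\big(\mathbb E\,\Psi(\bar V)^{1/(1+\gamma)}+o(1)\big). \tag{17}$$

The function $\Psi$ is upper semicontinuous and $\Psi(0)=1$. So it has a maximizer $\theta^*$, and $\|\theta^*\|_s<R$. For the lower bound, take a number $0<\alpha<1-\|\theta^*\|_s^2/R^2$ and put $\beta=(\Phi(\theta^*)/\alpha)^{1/(1+\gamma)}$. Fix $\theta^-=v:=(\theta^*)^-$, and let $\sqrt\beta z^+$ be centred Gaussian with variances $p(\beta t_k(v))$ in an eigenbasis of $M_v$.

By (11), $|z^+|^2/(\lambda R^2)\to\alpha$ in mean square. Hence $\theta\in\Theta$ with probability tending to one, and conditioning on this event produces a deficit $o(1)$. By (7), (8), (10), (13) and (14), the conditioned prior has information rate at least

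$$\frac N{2\gamma}\big((\alpha^\gamma\Phi(\theta^*))^{1/(1+\gamma)}-o(1)\big).$$

Letting $\alpha$ increase proves the formula for $\mathcal C_n$. The last assertion follows from (17) and upper semicontinuity, because $\|\bar V-\theta\|_\infty\to0$ in probability. ■

## 5. CONVERGENCE TO A GAUSSIAN PROCESS PRIOR

For $s>d$ and $\kappa>-a_1$, let $\Pi_\kappa$ be the law on $C(\mathbb T)$ of

$$\sum_k(a_k+\kappa)^{-1/2}\xi_ke_k.$$

Its covariance on mean zero functions is $((-\nabla^2)^s+\kappa)^{-1}$. We impose the following on the experiment.

**Conditions 1:**

1. *The smoothness satisfies $s>3d/2$.*
2. *The experiment is* **nondegenerate**: *$\Psi(\theta)<1$ for all $\theta\in\Theta\setminus\{0\}$, and the constant in (2) satisfies $\kappa>-a_1$.*

By (2), the quadratic part of $\log\Psi$ at zero is $-\gamma(\|\theta\|_s^2+\kappa\|\theta\|^2)/R^2$. So the second condition says that zero is the unique maximum of $\Psi$ and that this maximum is nondegenerate.

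For any Sobolev experiment, the condition holds once $R$ is small enough, since $\Phi\le1+C\|\theta\|^2$ and $\kappa=O(R^2)$. It holds for every $R$ if $\Phi\le1$. This covers log-densities, by Jensen's inequality, with $\kappa=(1-\gamma)R^2/2$. It also covers logistic regression, where $i=\cosh^{-2}\le1$ and $\kappa=R^2$.

**Theorem 3:** *Let a Sobolev experiment satisfy Conditions 1. Then*

$$\mathcal C_n=\frac12\sum_k\log_+\frac T{a_k}+O(1).$$

*If $\varphi_n$ is Shannon optimal for $n$ observations, or more generally if $\mathcal C_n-\mathcal I_n(\varphi_n)\to0$, then the law of $\sqrt\lambda\,\theta$ under $\varphi_n$ converges weakly in $C(\mathbb T)$ to $\Pi_\kappa$, with $\kappa$ given by (2).*

The proof does not evaluate the bounded term in $\mathcal C_n$. From $\varphi_n$ we construct a competitor whose low frequencies have the asserted law and whose high frequencies are asymptotically no worse. The optimality of $\varphi_n$ then forces its own low frequencies to have that law.

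**Proof of the Theorem:** Fix $r$ with $d<r<s-d/2$. Choose $0<c\le1/(5d)$ so small that $(1/2-c)r/d>1/2$, and take $m\asymp N^{1/2-c}$, as (1) permits. Since $\gamma<1/3$, we have $N^2/\sqrt n\to0$.

Suppose that a prior satisfies, for some $X\ge1$,

$$\lambda\,\mathbb E\|\theta\|_r^2\lesssim X,\qquad \lambda\,\mathbb E\|\theta^+\|_\infty^2\lesssim Xm^{-2r/d}. \tag{18}$$

Then Theorem 1 gives

$$|\mathcal I_n-\tilde{\mathcal I}_n|\lesssim o(1)+\sqrt X\big(N^{-c}+m^{1-r/d}+\sqrt N\,m^{-r/d}\big)=o(1)\sqrt X. \tag{19}$$

*Step 1: an expansion of the information rate.* Put

$$\Gamma:=\bigotimes_{k\le m}\mathcal N\Big(0,\frac{a_k}{a_k+\kappa}\Big),\qquad F:=\frac12\sum_{k\ge1}\log\Big(1+\frac\kappa{a_k}\Big).$$

To a prior we attach the nonnegative numbers

$$A:=\tfrac12(\lambda R^2-\mathbb E|z|^2),\qquad D:=\mathbb K(\text{law of }U,\Gamma),\qquad \bar\Delta:=\mathbb E\,\Delta(\rho_{\mathcal F};M_{\bar V}).$$

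Taking $Q=\Gamma$ in (4) gives, uniformly in the prior,

$$I(z^-;U)=\sum_{k\le m}\ell(a_k/T)+\tfrac12\mathbb E|z^-|^2+\tfrac12\kappa\lambda\,\mathbb E\|\theta^-\|^2-F-D+o(1). \tag{20}$$

By (13), $\mathbb EG(\bar V)=\mathbb EG(\theta^-)+o(1)$. Also $\sum_k\ell(a_k/T)+\lambda R^2/2=\mathcal C_n^0$. Hence (8), (14) and (20) yield

$$\tilde{\mathcal I}_n=\mathcal C_n^0-F-A-D-\bar\Delta+\mathbb E\big(G(\theta^-)+\tfrac12\kappa\lambda\|\theta^-\|^2\big)+o(1). \tag{21}$$

We verify (18) with $X=1+D+\bar\Delta$. For $k\le m$, inequality (6) gives $\mathbb Ez_k^2\le\mathbb EU_k^2\lesssim1+D$. For $k>m$, Lemma 1 applied conditionally on $\mathcal F$ gives $\mathbb Ez_k^2\lesssim1+\bar\Delta$. As $\sum a_k^{r/s-1}<\infty$, the first bound follows.

For the second bound we use the Salem–Zygmund estimate (Kahane (1985), Chapter 6),

$$\Big[\Big\|\sum_{j<k\le2j}\xi_ka_k^{-1/2}e_k\Big\|_\infty\Big]_2\lesssim j^{1/2-s/d}\sqrt{\log j},\qquad j\ge2.$$

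Summing over dyadic blocks shows that the seminorm $q(z^+)=\sqrt\lambda\|\theta^+\|_\infty$ has $\bar q\lesssim m^{-r/d}$. Lemma 1 applies again.

Now suppose that the priors are carried by $\{\|\theta\|_\infty\le\eta_n\}$, with $\eta_n\to0$. Then $\|\theta^-\|_\infty\to0$ uniformly as well. Combining (19), (21) and Lemma 3, we obtain

$$\mathcal I_n=\mathcal C_n^0-F-A-(1+o(1))(D+\bar\Delta)+o(1). \tag{22}$$

*Step 2: localization.* By Theorem 2 and nondegeneracy, $\varphi_n$ converges to the point mass at zero. So there are $\eta_n\to0$ with $\varphi_n(\|\theta\|_\infty\le\eta_n)\to1$. Conditioning on this set changes $\varphi_n$ by $o(1)$ in total variation. By (5), it preserves the property $\mathcal C_n-\mathcal I_n(\varphi_n)\to0$. We may therefore assume that (22) holds for $\varphi_n$. From now on, $A$, $D$ and $\bar\Delta$ refer to this prior.

*Step 3: competitors.* Draw $z_k$, $k\le m$, independently from $\mathcal N(0,a_k/(a_k+\kappa)-a_k/T)$. The variances are positive for large $n$, and $U$ then has law $\Gamma$. Condition on the event

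$$\|\theta^-\|_\infty\le N^{-1/2}\log N,\qquad |z^-|^2\le m\log N.$$

Its probability tends to one, so the new law of $U$ has Kullback Leibler distance $o(1)$ from $\Gamma$.

For $v=\theta^-$ in this event, put $E_v:=\lambda R^2-|z^-|^2$. We have $0\le\lambda R^2-W(M_0)\le m$. By Lemma 3, $M_v$ is admissible and

$$|E_v-W(M_v)|\le N^{1/2-c/2} \tag{23}$$

for large $n$. Suppose that, for a bounded sequence $\Delta_n^*$, we have laws $\rho_v$ on $\{|z^+|^2\le E_v\}$ with

$$\tfrac12\big(E_v-\mathbb E_{\rho_v}|z^+|^2\big)+\Delta(\rho_v;M_v)\le\Delta_n^*. \tag{24}$$

We shall obtain them from Lemma 2. Its constructions are measurable in $v$ once eigenbases have been chosen measurably.

Drawing $z^+$ from $\rho_v$ defines a prior on $\Theta$. By Lemma 1, applied conditionally on $v$, it satisfies (18) with $X=O(1)$. For this prior, $\rho_{\mathcal F}=\mathbb E[\rho_v\mid\mathcal F]$, and $I(\rho_v;M_v)\lesssim N$ by (8). Concavity of information in the input law, together with (7), (10) and (13), gives

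$$\mathbb EI(\rho_{\mathcal F};M_{\bar V})\ge\mathbb EI(\rho_v;M_{\bar V})\ge\mathbb EI(\rho_v;M_v)-o(1).$$

By (8) and (24),

$$I(\rho_v;M_v)\ge\sum_{k>m}\ell(a_k/T)+G(v)+\tfrac12E_v-\Delta_n^*.$$

Add (20) for this prior, and apply Lemma 3 and (19). The result is

$$\mathcal C_n\ge\mathcal C_n^0-F-\Delta_n^*-o(1). \tag{25}$$

*Step 4: first comparison.* By (23), the first part of Lemma 2 provides (24) with $\Delta_n^*=O(1)$. Comparing (22) and (25), we find

$$A+D+\bar\Delta=O(1),\qquad \mathcal C_n=\mathcal C_n^0+O(1).$$

In particular, $\varphi_n$ satisfies (18) with $X=O(1)$.

*Step 5: second comparison.* Under $\varphi_n$ we now have $[\|\bar V\|_\infty]_2\lesssim N^{-1/2}$, by (13) and (18). Since $|z|^2\le\lambda R^2$, we also have

$$\mathbb E\big||z^+|^2-W(M_0)\big|\le2A+\mathbb E|z^-|^2+m\lesssim m.$$

By Markov's inequality and Lemma 3, with probability tending to one $M_{\bar V}$ is admissible and

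$$\mathbb E\Big[\big||z^+|^2-W(M_{\bar V})\big|\ \Big|\ \mathcal F\Big]\le N^{1/2-c/2}.$$

Among these values of $\mathcal F$ there is one with $\Delta(\rho_{\mathcal F};M_{\bar V})\le\bar\Delta+o(1)$, because deficits are nonnegative and $\bar\Delta$ is bounded. Fix such a value.

The second part of Lemma 2, with $c/2$ in place of $c$, transfers this one law to every pair $(M_v,E_v)$ of Step 3. Thus (24) holds with $\Delta_n^*=\bar\Delta+o(1)$. Now (22) and (25) give

$$\mathcal C_n^0-F-A-D-\bar\Delta+o(1)=\mathcal C_n\ge\mathcal C_n^0-F-\bar\Delta-o(1).$$

Therefore $D\to0$.

*Step 6: the limit.* By Pinsker's inequality, the law of $U$ approaches $\Gamma$ in total variation. For fixed $k$, we have $U_k-z_k\to0$ in probability. So the coordinates $\sqrt\lambda\,\theta_k=z_k/\sqrt{a_k}$ converge jointly to independent $\mathcal N(0,1/(a_k+\kappa))$ variables. By (18), the laws of $\sqrt\lambda\,\theta$ are tight in $C(\mathbb T)$. Their only limit point is $\Pi_\kappa$. ■

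Finally, we compare this limit with Jeffreys' rule. For $j$ with $a_j<a_{j+1}$, let $\Theta_j:=\Theta\cap\operatorname{span}(e_1,\dots,e_j)$. In the log-density experiment this is a compact exponential family. By Theorem 5 of Scholl (1998), its optimal priors converge to its Jeffreys prior as $n\to\infty$.

**Theorem 4:** *Consider the log-density experiment with $s>3d/2$. Under Jeffreys' prior on $\Theta_j$, the law of $\sqrt j\,\theta/R$ converges weakly to $\Pi_{R^2/2}$ as $j\to\infty$. This law is not a dilation of the limit $\Pi_{(1-\gamma)R^2/2}$ of Theorem 3.*

**Proof:** Put $h=\sqrt j\,\theta/R$. Under the uniform distribution on $\Theta_j$, the vector $(\sqrt{a_k}h_k)_{k\le j}$ is uniform on a ball of radius $\sqrt j$. Its coordinates have second moments at most one and converge to independent standard normal variables. As in Step 6, the law of $h$ converges to $\Pi_0$.

The Fisher determinant equals the Gram determinant of $1,e_1,\dots,e_j$ in $L^2(P_\theta)$. This is $\det(1+Z)$, where $Z$ is the compression of multiplication by $f_\theta-1$ to the span of these functions. The trace of $Z$ is zero, so the determinant is at most one.

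For $h$ in a compact subset of $C(\mathbb T)$, the operator norm of $Z$ is $O(j^{-1/2})$. Moreover $\operatorname{tr}Z^2-R^2\|h\|^2\to0$ uniformly, since each fixed frequency is the difference of $(1+o(1))j$ pairs of frequencies in the span, and no frequency is the difference of more than $j+1$ pairs. Hence

$$\sqrt{\det(1+Z)}=\exp(-R^2\|h\|^2/4)+o(1)$$

uniformly on such sets. Weighting $\Pi_0$ by this function and normalizing gives $\Pi_{R^2/2}$. The last assertion holds because $(a_k+R^2/2)/(a_k+(1-\gamma)R^2/2)$ depends on $k$. ■

## 6. CONCLUSION

For Sobolev experiments satisfying Conditions 1, Theorem 3 identifies the prior selected by Bernardo's principle. The maximization runs over all priors on the ball, and both the Gaussian form and the covariance of the limit come out of it. The information $i$ of the local model enters through $\kappa$. In regression with $i'(0)=0$, for instance, $\kappa=-R^2(\log\sqrt i)''(0)$, which is $R^2$ times the curvature of the negative log Jeffreys density of the response family. Theorem 4 shows that finite dimensional Jeffreys priors do not in general lead to the same answer.

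The capacity is the minimax cumulative Kullback Leibler risk, so Theorem 3 also gives that risk up to a bounded term. For $d=1$ and under Conditions 1, Stirling's formula makes it explicit:

$$\mathcal C_n=s\Big(\frac{(2s+1)\,nR^2}{2s\,\pi^{2s}}\Big)^{1/(2s+1)}-\frac s{2s+1}\log n+O(1).$$

Nondegeneracy cannot simply be dropped. If $\kappa<-a_1$, then zero does not maximize $\Psi$, and by Theorem 2 the optimal priors concentrate on nonconstant functions. We have not determined their fluctuations in that case, nor for $d/2<s\le3d/2$, where only the first order result is proved. As in finite dimensions, the convergence is weak convergence of priors, and it does not by itself imply that the corresponding posteriors are close.
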